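\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\b{\boldsymbol}
\def\RR{\mathbb R}

\title{Global Guarantees for Nonlinear Spectral Core--Periphery Detection Beyond the Range $p>\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method of Tudisco and Higham scores the nodes of a connected, undirected, nonnegatively weighted network by maximizing a quality function with kernel exponent $\alpha$ over the unit $p$-sphere. Their global convergence theorem assumes $p>\alpha$. We give a global guarantee for all finite $\alpha,p>1$. The iterates converge from every positive vector, and from the uniform vector their limit attains at least the fraction $\min\{1,2^{1/\alpha-1/p}\}$ of the global maximum. This constant is sharp, and our bound after $k$ steps does not depend on the network. We then study approximability for fixed $1<p<\alpha\le\infty$. Let $q=p/(p-1)$ and $r=q(1-1/\alpha)$. On networks without self-loops, a thinned version of the method attains the fraction $r^{-1/q}$ with a number of operations linear in the number of edges. For every such pair of exponents it is NP-hard to attain $r^{-c/q}$, where $c>0$ is an absolute constant. Any $c<1$ may be used once $r$ is large enough.
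\end{abstract}

\section{Motivation}\label{sec:mot}
A network has core--periphery structure when most of its edges touch a distinguished set of core nodes. Tudisco and Higham \cite{TH19} detect this structure by maximizing
\[
\sum_{i,j}a_{ij}\,(x_i^\alpha+x_j^\alpha)^{1/\alpha}
\]
over nonnegative score vectors of unit $p$-norm. Their main theorem says that, for $p>\alpha>1$, the maximizer is unique and a nonlinear power iteration finds it from any positive starting vector.

The hypothesis $p>\alpha$ is restrictive. A large $\alpha$ is wanted so that the kernel resembles a maximum, but a large $p$ pushes all scores towards a common value. Later experiments \cite{BST24,BT24} found that small exponents such as $p=2$, with $\alpha=10$, often give better partitions. In that range the iteration is known to increase the objective at each step, but we know of no comparison between its output and the global maximum. This raises two questions.
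\begin{itemize}
\item What does the iteration guarantee when the hypothesis $p>\alpha$ is dropped?
\item How much better can any efficient algorithm do?
\end{itemize}
We answer the first with a sharp constant, and the second up to an absolute constant in an exponent.

Section~\ref{sec:bg} fixes notation and reviews earlier work. Section~\ref{sec:nsm} proves the main result, Theorem~\ref{thm:main}, which contains the theorem of \cite{TH19} and covers all finite $\alpha,p>1$. Subsection~\ref{subsec:alg} adds a thinning step, which improves the guarantee when $p$ is small and also handles the unsmoothed kernel $\alpha=\infty$. Section~\ref{sec:hard} proves hardness of approximation for every $1<p<\alpha\le\infty$. Section~\ref{sec:ex} gives extremal examples, and Section~\ref{sec:disc} describes what remains open.

\section{Background}\label{sec:bg}
\subsection{Notation}
Vectors are written in bold, and their products, powers and inequalities are entry-wise. Logarithms are natural, and $0\log0=0$. A \emph{network} is a connected undirected graph with $n\ge2$ nodes, $m$ edges and symmetric nonnegative adjacency matrix $A=(a_{ij})$. We write $i\sim j$ if $a_{ij}>0$, and $\mathcal S_p^+=\{\b x\ge0:\|\b x\|_p=1\}$. Operation counts assume exact arithmetic, with real powers at unit cost.

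Throughout, $1<p<\infty$ and $1<\alpha\le\infty$. Their H\"older conjugates are $q$ and $\beta$, respectively. We put
\[
\delta=\frac1p-\frac1\alpha,\qquad r=\frac q\beta=1+q\delta,\qquad \rho=\frac{p-1}{\alpha-1}=\frac{p\beta}{q\alpha}.
\]
The conditions $p<\alpha$, $\delta>0$, $r>1$ and $\rho<1$ are equivalent.

\subsection{The Relaxed Problem and the Iteration}
Let $\mu_\alpha(s,t)$ be the $\alpha$-norm of $(s,t)\in\RR^2$. The problem of \cite{TH19} is to compute a maximizer in
\begin{equation}\label{eq:problem}
\lambda_\alpha=\max_{\b x\in\mathcal S_p^+}f_\alpha(\b x),\qquad f_\alpha(\b x)=\sum_{i,j=1}^na_{ij}\,\mu_\alpha(x_i,x_j).
\end{equation}
We say that a nonzero vector $\b x\ge0$ \emph{attains the fraction} $\tau$ if $f_\alpha(\b x)\ge\tau\lambda_\alpha\|\b x\|_p$.

Suppose that $\alpha<\infty$, and let $\mathcal D$ be the set of $\b x\ge0$ with $x_i+x_j>0$ whenever $i\sim j$. For $\b x\in\mathcal D$ and $i\sim j$, define the share of node $i$ in the edge $ij$ by
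\[
\theta_{ij}(\b x)=\frac{x_i^\alpha}{x_i^\alpha+x_j^\alpha}=1-\theta_{ji}(\b x).
\]
The function $f_\alpha$ is continuously differentiable near each point of $\mathcal D$. Its gradient $F_\alpha$ and the associated iteration map $G_\alpha$ are given by
\[
F_\alpha(\b x)_i=2\sum_{j\sim i}a_{ij}\,\theta_{ij}(\b x)^{1/\beta},\qquad N(\b x)=\|F_\alpha(\b x)\|_q,\qquad G_\alpha(\b x)=\left(\frac{F_\alpha(\b x)}{N(\b x)}\right)^{q-1}.
\]
Thus $G_\alpha(\b x)\in\mathcal S_p^+$ and
\begin{equation}\label{eq:step}
F_\alpha(\b x)=N(\b x)\,G_\alpha(\b x)^{p-1}.
\end{equation}
The \emph{nonlinear spectral method} is the iteration $\b x_{k+1}=G_\alpha(\b x_k)$ with $\b x_0>0$. As $G_\alpha$ is invariant under scaling, we always take $\b x_0\in\mathcal S_p^+$. The entries of $\b x_k$ are written $x_{k,i}$.

\subsection{Related Results}
Global convergence for $p>\alpha$ is \cite[Theorem~4.5]{TH19}. The extension to hypergraphs in \cite{TH23} keeps this hypothesis, and the global results for multiplex and multilayer networks in \cite{BST24,BT24} impose stronger ones. For general exponents, the closest result is that of Bergermann, Stoll and Tudisco \cite[Theorem~3.2]{BST24}: the objective increases strictly unless a critical point has been reached.

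In the variables $\b x^p$, the iteration is a multiplicative gradient method on the simplex, and for $p\ge\alpha$ the objective is concave. The analysis of such methods by telescoping relative entropies goes back to Arimoto \cite{Ari72} and Csisz\'ar and Tusn\'ady \cite{CT84}, and we borrow this idea. Chu and Li \cite{CL26} give a general framework which yields linear and $O(1/k)$ rates under convexity assumptions. Rates of these orders for $p\ge\alpha$ are therefore to be expected. Their bounds involve the relative entropy between the optimal and initial vectors, which can be as large as $\log n$ for the uniform start. We measure entropy on the shares $\theta_{ij}$, where it starts at no more than $\log2$. The resulting recursion remains useful after concavity is lost.

For $\alpha=\infty$, H\"older's inequality shows that $\lambda_\infty/2$ is the largest $q$-norm of the weighted in-degree vector of an orientation of the network. This is a special case of a set cover problem of Cardinal and Dumeunier \cite{CD08}. They prove that the greedy algorithm attains $q^{-1/q}$, and that this is best possible for general set systems unless $\mathrm P=\mathrm{NP}$. Their hardness instances are not graphs. The limit $q\to1$ is the minimum entropy orientation problem, which Cardinal, Fiorini and Joret \cite{CFJ08} show to be NP-hard and approximable within one bit. See \cite{BM25} for other convex objectives in the in-degrees. Theorem~\ref{thm:thin} improves the bound $q^{-1/q}$ on graphs and extends it to finite $\alpha$.

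\section{The Nonlinear Spectral Method with Arbitrary Exponents}\label{sec:nsm}
Until Subsection~\ref{subsec:alg} we assume $\alpha<\infty$ and drop the subscript $\alpha$ from $f$, $F$, $G$ and $\lambda$. We abbreviate $\mu_{ij}(\b x)=\mu_\alpha(x_i,x_j)$ and $N_k=N(\b x_k)$.

\subsection{Convergence and Quality of the Limit}
The first lemma collects some elementary facts. Part (i) is the known ascent property.

\begin{lemma}\label{lem:basic}
Let $\b x_0>0$.
\begin{enumerate}
\item[(i)] For all $k$ we have $f(\b x_k)\le N_k\le f(\b x_{k+1})\le\lambda$.
\item[(ii)] The iterates are positive and stay in a compact subset of $\mathcal D$. There are $c_1,c_2>0$ such that $c_1x_{k,i}^{\alpha-1}\le x_{k+1,i}^{p-1}\le c_2x_{k,i}^{\alpha-1}$ for all $k$ and $i$.
\item[(iii)] Every solution $\b y$ of \eqref{eq:problem} lies in $\mathcal D$ and satisfies $F(\b y)=\lambda\b y^{p-1}$.
\end{enumerate}
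\end{lemma}
\begin{proof}
The map $G$ preserves positivity because every node has a neighbour. Since $f$ is convex and $1$-homogeneous, $F(\b x)^T\b z\le f(\b z)$ for all $\b z$, with equality at $\b z=\b x$. H\"older's inequality and \eqref{eq:step} now give
\[
f(\b x_k)=F(\b x_k)^T\b x_k\le N_k=F(\b x_k)^T\b x_{k+1}\le f(\b x_{k+1}).
\]

If $i\sim j$, one of the two shares is at least $1/2$, so $\max\{F(\b x_k)_i,F(\b x_k)_j\}\ge a_{ij}$. Hence $\mu_{ij}(\b x_{k+1})^{p-1}\ge a_{ij}/\lambda$, which gives the compactness claim. The rest of (ii) follows from
\[
x_{k+1,i}^{p-1}=x_{k,i}^{\alpha-1}\,\frac2{N_k}\sum_{j\sim i}a_{ij}\,\mu_{ij}(\b x_k)^{1-\alpha}.
\]

Finally, suppose that $y_i=y_j=0$ with $i\sim j$. Raising $y_i$ to a small $t>0$ increases $f$ by at least $a_{ij}t$ and the norm by $O(t^p)$, contradicting optimality. So $\b y\in\mathcal D$. As $\b y$ maximizes $f(\b x)/\|\b x\|_p$ over $\RR^n\setminus\{0\}$, the gradient of this quotient vanishes at $\b y$, which is the stated equation.
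\end{proof}

Fix any solution $\b y$ of \eqref{eq:problem}; it may have zero entries. For ordered pairs $i\sim j$ put
\[
\omega_{ij}=\frac{a_{ij}\mu_{ij}(\b y)}\lambda,\qquad \pi_{ij}=2\omega_{ij}\theta_{ij}(\b y)=\frac{2a_{ij}\,y_i\,\theta_{ij}(\b y)^{1/\beta}}\lambda .
\]
Both are probability distributions, and Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:marg}
\pi_{ij}+\pi_{ji}=2\omega_{ij},\qquad \sum_{j\sim i}\pi_{ij}=\frac{y_iF(\b y)_i}\lambda=y_i^p.
\end{equation}
We compare a positive $\b x\in\mathcal S_p^+$ with $\b y$ both on the nodes and on the edges, using
\[
D(\b x)=\sum_iy_i^p\log\frac{y_i^p}{x_i^p},\qquad K(\b x)=\sum_{i\sim j}\pi_{ij}\log\frac{\theta_{ij}(\b y)}{\theta_{ij}(\b x)}.
\]
We also set
\[
\Gamma(\b x)=\max_{i\sim j}\frac1{\theta_{ij}(\b x)}=1+\max_{i\sim j}\Big(\frac{x_j}{x_i}\Big)^\alpha .
\]
For the uniform vector, $\Gamma=2$ on every network.

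\begin{lemma}\label{lem:entropy}
For every positive $\b x\in\mathcal S_p^+$ we have $0\le K(\b x)\le\log\Gamma(\b x)$, and
\begin{align}
\log\frac\lambda{f(\b x)}&\le\frac{D(\b x)}p-\frac{K(\b x)}\alpha,\label{eq:ent1}\\
\log\frac\lambda{N(\b x)}&\le\frac{K(\b x)}\beta-\frac{D(G(\b x))}q.\label{eq:ent2}
\end{align}
\end{lemma}
\begin{proof}
Pairing $(i,j)$ with $(j,i)$ shows that $K(\b x)$ is the $\omega$-average of the relative entropies of $(\theta_{ij}(\b y),\theta_{ji}(\b y))$ with respect to $(\theta_{ij}(\b x),\theta_{ji}(\b x))$. So $K(\b x)\ge0$. The upper bound holds because $\theta_{ij}(\b y)\le1$.

We have $\mu_{ij}(\b x)=x_i\theta_{ij}(\b x)^{-1/\alpha}$, and the same holds for $\b y$ whenever $\pi_{ij}>0$. By \eqref{eq:marg} and Jensen's inequality,
\begin{align*}
\frac{D(\b x)}p-\frac{K(\b x)}\alpha
&=\sum_{i\sim j}\pi_{ij}\log\frac{\mu_{ij}(\b y)}{\mu_{ij}(\b x)}
=\sum_{i\sim j}\omega_{ij}\log\frac{\mu_{ij}(\b y)}{\mu_{ij}(\b x)}\\
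&\ge-\log\sum_{i\sim j}\omega_{ij}\frac{\mu_{ij}(\b x)}{\mu_{ij}(\b y)}=\log\frac\lambda{f(\b x)}.
\end{align*}

For \eqref{eq:ent2}, fix $i$ with $y_i>0$. The numbers $\pi_{ij}/y_i^p=2a_{ij}\theta_{ij}(\b y)^{1/\beta}/F(\b y)_i$, for $j\sim i$, are positive and sum to one. Jensen's inequality and \eqref{eq:step} give
\[
\sum_{j\sim i}\frac{\pi_{ij}}{y_i^p}\log\frac{\theta_{ij}(\b y)^{1/\beta}}{\theta_{ij}(\b x)^{1/\beta}}
\ge\log\frac{F(\b y)_i}{F(\b x)_i}
=\log\frac\lambda{N(\b x)}+\frac1q\log\frac{y_i^p}{G(\b x)_i^p}.
\]
Multiply by $y_i^p$ and sum over $i$.
\end{proof}

When $p<\alpha$, convergence of the iterates needs a separate argument, which must allow for entries that tend to zero. We use the finite-length technique of \cite{AMA05,ABS13} together with the following theorem of Kurdyka \cite[Theorem~1]{Kur98}.
\begin{quote}
Let $U\subset\RR^n$ be bounded and open, and let $g:U\to(0,\infty)$ be $C^1$ and definable in an o-minimal structure. Then there are $\tau>0$ and an increasing definable $C^1$ function $\varphi:(0,\tau)\to(0,\infty)$ such that $\varphi'(g(\b z))\|\nabla g(\b z)\|_2\ge1$ whenever $g(\b z)<\tau$.
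\end{quote}
After decreasing $\tau$ we may take $\varphi$ concave. Indeed, the definable function $\varphi'$ is monotone near zero, and if it is increasing then it is bounded there and $\varphi$ can be replaced by a linear function. Functions built from arithmetic operations and real powers are definable in the real exponential field, which is o-minimal \cite{Wil96}.

\begin{lemma}\label{lem:conv}
If $p<\alpha$ and $\b x_0>0$, then the sequence $\b x_k$ converges.
\end{lemma}
\begin{proof}
Put $\b z_k=\b x_k^{p/2}$, so that $\|\b z_k\|_2=1$, and let $s_k=\|\b z_{k+1}-\b z_k\|_2$. With $\nu=\min\{1/p,1/q\}$, for $u,v\ge0$ we have
\[
\min\{u,v\}\le u^{1/q}v^{1/p}\le\frac uq+\frac vp-\nu(\sqrt u-\sqrt v)^2 .
\]
The upper bound is the refined Young inequality of \cite{KM10}; it is the weighted arithmetic--geometric mean inequality for $u$, $v$ and $\sqrt{uv}$. By \eqref{eq:step}, $N_k-f(\b x_k)=N_k(1-\sum_ix_{k+1,i}^{p-1}x_{k,i})$. Taking $u=z_{k+1,i}^2$ and $v=z_{k,i}^2$ and summing gives
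\begin{equation}\label{eq:gain}
\nu N_0s_k^2\le N_k-f(\b x_k)\le\tfrac12\lambda\|\b z_{k+1}^2-\b z_k^2\|_1\le\lambda s_k .
\end{equation}

For $\b z>0$ let $h(\b z)=f(\b z^{2/p})/\|\b z\|_2^{2/p}$, so that $h(\b z_k)=f(\b x_k)$. Writing $t_i=z_{k+1,i}/z_{k,i}$, we find
\[
\partial_ih(\b z_k)=\frac2p\,z_{k,i}\Big(N_k\big(t_i^{2/q}-1\big)+N_k-f(\b x_k)\Big).
\]
Lemma~\ref{lem:basic}(ii) gives $t_i^{2/q}\le c_2x_{k,i}^{\alpha-p}\le c_2$. On a bounded subinterval of $[0,\infty)$, $|t^{2/q}-1|$ is at most a constant times $|t-1|$. Together with \eqref{eq:gain}, this shows that $\|\nabla h(\b z_k)\|_2\le Cs_k$ with $C$ independent of $k$.

Let $\Lambda=\lim_kf(\b x_k)$ and $g_k=\Lambda-f(\b x_k)$. By \eqref{eq:gain} and Lemma~\ref{lem:basic}(i), $g_k-g_{k+1}\ge\nu N_0s_k^2$. If some $g_k$ is zero, the sequence is therefore eventually constant. Otherwise apply Kurdyka's theorem to $g=\Lambda-h$ on $U=\{\b z>0:\|\b z\|_2<2,\ h(\b z)<\Lambda\}$. For all large $k$ we have $\varphi'(g_k)Cs_k\ge1$, and hence
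\[
\varphi(g_k)-\varphi(g_{k+1})\ge\varphi'(g_k)(g_k-g_{k+1})\ge\frac{\nu N_0}C\,s_k .
\]
Since $\varphi>0$, the series $\sum_ks_k$ converges. So $\b z_k$ and $\b x_k$ converge.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $1<\alpha,p<\infty$. On any network, let $\b x_0>0$, $\b x_{k+1}=G_\alpha(\b x_k)$ and $\Gamma=\Gamma(\b x_0)$.
\begin{enumerate}
\item[(a)] For every $k\ge1$,
\[
f_\alpha(\b x_k)\ge\Gamma^{-\epsilon_k}\lambda_\alpha,\qquad\text{where}\quad
\epsilon_k=\begin{cases}\delta/(1-\rho^k),&p\ne\alpha,\\ 1/(pqk),&p=\alpha.\end{cases}
\]
\item[(b)] The sequence $\b x_k$ converges to a fixed point $\b x^\star\in\mathcal S_p^+$ of $G_\alpha$, and
\[
f_\alpha(\b x^\star)\ge\min\{1,\Gamma^{1/\alpha-1/p}\}\,\lambda_\alpha .
\]
In particular, $\b x^\star$ solves \eqref{eq:problem} whenever $p\ge\alpha$.
\item[(c)] If $p>\alpha$, then $\b x^\star$ is the only solution of \eqref{eq:problem}, it is positive, and for $k\ge1$,
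\[
\|\b x_k^p-(\b x^\star)^p\|_1^2\le2r\,\rho^{1-k}\log\Gamma .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a solution $\b y$, and write $D_j=D(\b x_j)$ and $K_j=K(\b x_j)$.

(a) Let $e_k=\log(\lambda/f(\b x_k))$. For $0\le j<k$, both $N_j$ and $f(\b x_{j+1})$ are at most $f(\b x_k)$. Applying \eqref{eq:ent2} at $\b x_j$ and \eqref{eq:ent1} at $\b x_{j+1}$ gives
\[
e_k\le\frac{K_j}\beta-\frac{D_{j+1}}q,\qquad e_k\le\frac{D_{j+1}}p-\frac{K_{j+1}}\alpha .
\]
Average these with weights $1/p$ and $1/q$. The term $D_{j+1}$ cancels, leaving
\[
p\beta\,e_k\le K_j-\rho K_{j+1}.
\]
Now multiply by $\rho^j$ and sum over $j$:
\[
p\beta\,(1+\rho+\dots+\rho^{k-1})\,e_k\le K_0-\rho^kK_k\le\log\Gamma .
\]
This is (a), because $1-\rho=p\beta\delta$, and $\beta=q$ when $p=\alpha$.

(b) For $p<\alpha$, convergence is Lemma~\ref{lem:conv}. Let $p\ge\alpha$. The left sides of \eqref{eq:ent1} and \eqref{eq:ent2} are nonnegative, so for every solution $\b y$,
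\begin{equation}\label{eq:fejer}
D_{k+1}\le rK_k\le\rho^{-1}D_k\le D_k .
\end{equation}
Since $\epsilon_k\to0$, every cluster point of $\b x_k$ is a solution, and we may take $\b y$ to be one of them. Then $D_k\to0$ along a subsequence, and by \eqref{eq:fejer} along the whole sequence. Pinsker's inequality $\|\b x_k^p-\b y^p\|_1^2\le2D_k$ shows that $\b x_k\to\b y$.

In both cases the limit lies in $\mathcal D$ by Lemma~\ref{lem:basic}(ii). It is a fixed point because $G$ is continuous there. The bound on its value follows from $\epsilon_k\to\max\{0,\delta\}$.

(c) Here $\rho>1$, and \eqref{eq:fejer} gives $D_k\le\rho^{1-k}r\log\Gamma$ for every solution $\b y$. Pinsker's inequality yields uniqueness and the stated bound. By Lemma~\ref{lem:basic}(ii), $\log x_{k+1,i}\ge\rho^{-1}\log x_{k,i}+(\log c_1)/(p-1)$. Hence $\log x_{k,i}$ is bounded below, and $\b x^\star>0$.
\end{proof}

\begin{corollary}\label{cor:uniform}
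Let $1<\alpha,p<\infty$ and start from the uniform vector. On every network, $\b x_k$ attains the fraction $2^{-\epsilon_k}$ and the limit attains $\min\{1,2^{1/\alpha-1/p}\}$.
\end{corollary}

For example, with $\alpha=10$ and $p=2$ we have $\epsilon_2=0.405$. Two steps therefore give more than $75\%$ of the global maximum, whatever the size and weights of the network.

Since $\mu_\alpha\le\mu_p\le2^\delta\mu_\alpha$ for $p<\alpha$, the fraction $2^{-\delta}$ could also be obtained by changing the kernel and maximizing $f_p$. Corollary~\ref{cor:uniform} shows that the unmodified iteration attains it, even though $G_\alpha$ can have positive fixed points whose value is an arbitrarily small fraction of the maximum; see Section~\ref{sec:ex}.

\subsection{Algorithm}\label{subsec:alg}
The fraction $2^{-\delta}$ equals $(2^{1-r})^{1/q}$. We now replace the exponential $2^{1-r}$ by a quantity larger than $1/r$, and allow $\alpha=\infty$. The idea is to approximately maximize $f_p$ and then discard some of the scores. If each score is kept with probability $1/r$, then on average the kernel $\mu_\alpha$ dominates $\mu_p/r$. The random choice is removed by the standard method of conditional expectations.

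\medskip
\noindent\textbf{Algorithm 1} (thinned nonlinear spectral method). The input is $A$, exponents $1<p<\alpha\le\infty$, and an integer $k\ge1$.
\begin{enumerate}
\item Apply $G_p$ to the uniform vector $k$ times, and call the result $\b y$.
\item Set $t=\min\{1,1/(r\log2)\}$ and $B=t\,2^{(1-tr)/q}f_p(\b y)$. For $\b\xi\in[0,1]^n$ define
\[
Q(\b\xi)=\frac1B\sum_{i,j}a_{ij}\Big(\xi_i\xi_j\mu_\alpha(y_i,y_j)+\xi_i(1-\xi_j)y_i+(1-\xi_i)\xi_jy_j\Big)-\frac1{pt}\sum_i\xi_iy_i^p .
\]
\item Start from $\b\xi=(t,\dots,t)$. For $i=1,\dots,n$, replace $\xi_i$ by whichever of $0$ and $1$ gives the larger value of $Q$.
\item Return $\b x=\b\xi\b y/\|\b\xi\b y\|_p$.
\end{enumerate}

\begin{theorem}\label{thm:thin}
Let $1<p<\alpha\le\infty$ and suppose that the network has no self-loops. Algorithm~1 uses $O(km)$ operations and attains the fraction $\big(2^{-1/(pk)}\kappa(r)\big)^{1/q}$, where
\[
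\kappa(r)=\begin{cases}2^{1-r},&r\le1/\log2,\\[2pt] \dfrac2{e\,r\log2},&r\ge1/\log2.\end{cases}
\]
Moreover $\kappa(r)>1/r$. Hence the fraction $r^{-1/q}$ is attained for a value of $k$ that depends only on $\alpha$ and $p$.
\end{theorem}
\begin{proof}
We have $1/r<t\le1$ and $\kappa(r)=t2^{1-tr}$. The function $u\mapsto u2^{1-ur}$ equals $1/r$ at $u=1/r$ and is strictly increasing on $[1/r,t]$. So $\kappa(r)>1/r$.

Define $s$ by $1/s=t/\alpha+1-t$. Then $1/s-1/p=(1-tr)/q<0$. The arithmetic--geometric mean inequality, interpolation of norms, and comparison of norms on $\RR^2$ give in turn
\[
t\mu_\alpha+(1-t)\mu_1\ge\mu_\alpha^{t}\mu_1^{1-t}\ge\mu_s\ge2^{(1-tr)/q}\mu_p .
\]
At $\b\xi=(t,\dots,t)$, the bracket in the definition of $Q$ is $t$ times the left side, evaluated at $(y_i,y_j)$. Hence initially $Q\ge1-1/p=1/q$.

As there are no self-loops, $Q$ is affine in each $\xi_i$. So step 3 never decreases $Q$. The slope in $\xi_i$ involves only node $i$ and its neighbours, so this step costs $O(m)$ operations in total, as does each application of $G_p$.

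For the final binary vector $\b\xi$, the inequality $Q(\b\xi)\ge1/q$ and Young's inequality give
\[
\frac{f_\alpha(\b\xi\b y)}B\ge\frac1q+\frac{\|\b\xi\b y\|_p^p}{pt}\ge t^{-1/p}\|\b\xi\b y\|_p .
\]
In particular $\b\xi\b y\ne0$, and $f_\alpha(\b x)\ge Bt^{-1/p}=\kappa(r)^{1/q}f_p(\b y)$. Corollary~\ref{cor:uniform}, with kernel exponent $p$, gives $f_p(\b y)\ge2^{-1/(pqk)}\lambda_p$. Finally $\lambda_p\ge\lambda_\alpha$, since $\mu_p\ge\mu_\alpha$.
\end{proof}

When $r\ge1/\log2$, the choice $k=12$ always suffices for the fraction $r^{-1/q}$, because $2/(e\log2)>2^{1/12}$.

\section{Hardness Below the Threshold}\label{sec:hard}
We now show that the form of the bound $r^{-1/q}$ cannot be improved. Here $1<p<\alpha\le\infty$ are fixed, the input is a network with rational weights, and the output is a nonzero nonnegative rational vector. Our reductions use only the ordering of its entries. An edge of \emph{weight} $w$ means $a_{ij}=a_{ji}=w/2$, so that it contributes $w\mu_\alpha(x_i,x_j)$ to $f_\alpha$.

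We use two known results.
\begin{enumerate}
\item[(H1)] For every $\varepsilon>0$ and all sufficiently large $\Delta$, it is NP-hard to find an independent set of at least $\Delta^{\varepsilon-1}$ times the maximum size in a graph of maximum degree at most $\Delta$ \cite{Tre01}.
\item[(H2)] There is $\gamma>0$ such that it is NP-hard to find a cut within $\gamma M$ edges of the maximum in a cubic graph with $M$ nodes. This is the APX-hardness of maximum cut in cubic graphs \cite{AK00}.
\end{enumerate}
Both tasks can be carried out one component at a time, so both remain hard on connected graphs.

\subsection{Large Values of $r$}
\begin{lemma}\label{lem:large}
For each $\varepsilon\in(0,1)$ there is $r_\varepsilon>1$ such that attaining the fraction $r^{-(1-\varepsilon)/q}$ is NP-hard whenever $r\ge r_\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Delta=\lfloor r/(4\log r)\rfloor$. Let $H$ be a connected graph with $M$ nodes, maximum degree at most $\Delta$ and independence number $\iota$. Attach leaves until every node of $H$ has degree $\Delta$, and give all edges weight one. The indicator vector of a maximum independent set of $H$ shows that $\lambda_\alpha^q\ge\Delta^q\iota$.

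Given $\b x\in\mathcal S_p^+$, order the nodes by increasing score, breaking ties arbitrarily. Let $I$ be the set of nodes of $H$ that come after all their neighbours. This set is independent. For $0\le s\le t$ we have
\[
\mu_\alpha(s,t)\le t+2^{-1/\beta}s\le t+\Big(1-\frac1{2\beta}\Big)s .
\]
The first inequality is clear for $\alpha=\infty$, and otherwise follows from $\partial_s\mu_\alpha\le2^{-1/\beta}$ on $[0,t]$. The second is convexity of $u\mapsto2^{-u}$ on $[0,1]$.

Summing over the edges gives $f_\alpha(\b x)\le\sum_ib_ix_i$. Here $b_i=\Delta$ on $I$, $b_i=\Delta-1/(2\beta)$ on the other nodes of $H$, and $b_i=1$ on the added leaves, of which there are at most $M\Delta$. By H\"older's inequality,
\[
f_\alpha(\b x)^q\le\Delta^q\Big(|I|+Me^{-r/(2\Delta)}+M\Delta^{1-q}\Big)\le\Delta^q\Big(|I|+\frac M{\Delta+1}\Big).
\]
The last step holds once $r$ exceeds an absolute constant, since $e^{-r/(2\Delta)}\le r^{-2}$ and $q\ge r$.

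Any maximal independent set $I'$ of $H$ has at least $M/(\Delta+1)$ nodes. So if $\b x$ attains $r^{-(1-\varepsilon)/q}$, the larger of $I$ and $I'$ has at least $\frac12r^{\varepsilon-1}\iota$ nodes. For large $r$ this is at least $\Delta^{\varepsilon/2-1}\iota$, and (H1) applies.
\end{proof}

\subsection{Bounded Values of $r$}
Fix $r_0>1$ and assume that $1<r\le r_0$. We need a gap proportional to $r-1$, with a constant that does not degenerate as $p$ or $\alpha$ approaches $1$ or $\infty$. Put $\zeta=pq\delta=p(r-1)$. Then $\zeta\le2r_0$: this is clear for $p\le2$, while $\zeta\le q\le2$ for $p\ge2$.

For $u,v\ge0$ and $\sigma=u+v$, define the edge cost
\[
\phi(u,v)=p-pq\,\mu_\alpha(u^{1/p},v^{1/p})+q\sigma=\psi(\sigma)+\chi(u,v),
\]
where
\[
\psi(\sigma)=p-pq\,\sigma^{1/p}+q\sigma,\qquad \chi(u,v)=pq\big(\sigma^{1/p}-\mu_\alpha(u^{1/p},v^{1/p})\big)\ge0 .
\]
We use a small parameter $\eta$, and write $L=\log(1/\eta)$ and $\Theta(T)=\int_0^Te^{-s/p}\,ds$. In this subsection $o(\cdot)$ and $O(\cdot)$ refer to $\eta\to0$. They are uniform over all graphs and all exponents with $1<r\le r_0$.

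\begin{lemma}\label{lem:cost}
The edge cost has the following properties.
\begin{enumerate}
\item[(i)] The function $\psi$ decreases on $[0,1]$, and $\psi(\sigma)\ge\frac18\min\{1,(\sigma-1)^2\}$.
\item[(ii)] For $\sigma>0$ and $\vartheta=\min\{u,v\}/\sigma$,
\[
\tfrac12\zeta\sigma^{1/p}\vartheta\le\chi(u,v)\le\zeta\sigma^{1/p}\vartheta\log(e/\vartheta)\le\zeta\sigma^{1/p}.
\]
\item[(iii)] We have $\frac18\le\phi(1,1)=O(1)$. If $u,v=1+o(1)$, then $\phi(u,v)=\phi(1,1)+o(1)$.
\item[(iv)] If $\log(1/\sigma)=(1+o(1))L$, then both $\psi(\sigma)$ and $\phi(u,v)$ are $(1+o(1))\Theta(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\psi(1)=\psi'(1)=0$ and $\psi''(\sigma)=\sigma^{1/p-2}$. This is positive, at least $1/4$ on $(0,2]$, and at most one on $[1,\infty)$. Part (i) follows.

Let $R$ be the R\'enyi entropy of order $\alpha/p\in(1,\infty]$ of $(\vartheta,1-\vartheta)$. By its definition, $\mu_\alpha(u^{1/p},v^{1/p})=\sigma^{1/p}e^{-\delta R}$, so
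\begin{equation}\label{eq:chi}
\chi(u,v)=\zeta\sigma^{1/p}\int_0^Re^{-\delta s}\,ds .
\end{equation}
Since $R$ lies between the min-entropy and the Shannon entropy,
\[
\vartheta\le-\log(1-\vartheta)\le R\le\min\{\log2,\ \vartheta\log(e/\vartheta)\}.
\]
As $0<\delta<1$, the integrand in \eqref{eq:chi} lies in $[1/2,1]$. This gives (ii).

For (iii), note that $1/8\le\psi(2)\le1/2$ and $\chi(1,1)\le4r_0$. If $u,v\to1$, the bounds on $R$ force $R\to\log2$ uniformly in the exponents. Now use \eqref{eq:chi} and $0\le\psi'\le2$ on $[1,3]$.

For (iv), let $T=\log(1/\sigma)$. Taylor's formula gives
\[
\psi(\sigma)=\int_\sigma^1(z-\sigma)z^{1/p-2}\,dz=\int_0^T(1-e^{s-T})\,e^{-s/p}\,ds .
\]
Both factors in the last integrand decrease in $s$. By Chebyshev's integral inequality, $(1-1/T)\Theta(T)\le\psi(\sigma)\le\Theta(T)$. Also $\chi(u,v)\le\zeta e^{-T/p}\le2r_0\Theta(T)/T$. Finally, $\Theta$ is increasing and concave with $\Theta(0)=0$, so $\Theta(T)/\Theta(L)$ lies between $1$ and $T/L$.
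\end{proof}

\begin{lemma}\label{lem:bounded}
There is $c_0>0$, depending only on $r_0$, such that attaining the fraction $r^{-c_0/q}$ is NP-hard whenever $1<r\le r_0$.
\end{lemma}
\begin{proof}
Let $H$ be a connected cubic graph with $M$ nodes, and let $U^\star$ be the least number of edges left uncut by a cut of $H$. Choose a rational $w\in[\eta\zeta,2\eta\zeta]$, so that $w\le4r_0\eta$. For each node $v$ of $H$ create two nodes $v^+$ and $v^-$, joined by a \emph{heavy} edge of weight $1-3w$. For each edge $uv$ of $H$ create \emph{light} edges $u^+v^+$ and $u^-v^-$ of weight $w$.

The resulting network is connected. The weights at each node sum to one, and the total weight is $M$. For $\b x\ge0$, let $\mathcal E(\b x)$ be the weighted sum of $\phi(x_i^p,x_j^p)$ over its edges. Every term is nonnegative, and
\[
\mathcal E(\b x)=pM-pq\,f_\alpha(\b x)+q\|\b x\|_p^p .
\]
Minimizing over the scale gives
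\begin{equation}\label{eq:scale}
\min_{s>0}\mathcal E(s\b x)=p\big(M-f_\alpha(\b x)^q\big)\qquad\text{for }\b x\in\mathcal S_p^+ .
\end{equation}
In particular $\min\mathcal E=p(M-\lambda_\alpha^q)$ and $\lambda_\alpha^q\le M$. Put $J=\phi(1,1)+\Theta(L)$, so that $1/8\le J\le L+O(1)$. We show that, up to small errors, each uncut edge costs $wJ$.

\emph{From cuts to scores.} Take an optimal cut and let $\xi=\eta/L^2$. Set $(x_{v^+}^p,x_{v^-}^p)$ equal to $(1-\xi,\xi)$ on one side and $(\xi,1-\xi)$ on the other. The heavy edges, and the light edges arising from cut edges, have total weight at most $M$. By Lemma~\ref{lem:cost}(ii), their cost per unit weight is
\[
\phi(1-\xi,\xi)\le\zeta\xi\log(e/\xi)=O(w/L).
\]
By parts (iii) and (iv), each uncut edge contributes $w\big(\phi(1-\xi,1-\xi)+\phi(\xi,\xi)\big)=(1+o(1))wJ$. Therefore
\begin{equation}\label{eq:complete}
\min\mathcal E\le wJ\big(U^\star+o(1)M\big).
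\end{equation}

\emph{From scores to cuts.} Given $\b x\ge0$, let $U(\b x)$ be the number of edges of $H$ left uncut by the set $\{v:x_{v^+}\ge x_{v^-}\}$. This number is invariant under positive scaling. Call $v$ \emph{good} if
\[
|x_{v^+}^p+x_{v^-}^p-1|\le\eta^{1/3}\qquad\text{and}\qquad\min\{x_{v^+}^p,x_{v^-}^p\}\le\eta L^2 .
\]
If the first condition fails, the heavy edge at $v$ has $\phi\ge\eta^{2/3}/8$ by Lemma~\ref{lem:cost}(i). If only the second fails, it has $\phi\ge\zeta\eta L^2/4$ by part (ii). For small $\eta$, both bounds are at least $wL^2/8$, and $(1-3w)wL^2/8\ge3wJ$. So the heavy edge of a node that is not good pays $wJ$ for each of the three edges of $H$ at that node.

Now consider an uncut edge with two good endpoints. On one of its light edges, both values of $x^p$ are $1+o(1)$, so $\phi=\phi(1,1)+o(1)$. On the other, their sum is at most $2\eta L^2$, so $\phi\ge\psi(2\eta L^2)=(1+o(1))\Theta(L)$. Together they contribute at least $(1-o(1))wJ$. Hence
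\begin{equation}\label{eq:sound}
\mathcal E(\b x)\ge wJ\big(U(\b x)-o(1)M\big)\qquad\text{for all }\b x\ge0 .
\end{equation}

\emph{Conclusion.} Suppose that $\b x\in\mathcal S_p^+$ attains $r^{-c_0/q}$. Since $1-r^{-c_0}\le c_0(r-1)$, we obtain from \eqref{eq:scale}--\eqref{eq:sound} that
\[
wJ\big(U(\b x)-U^\star-o(1)M\big)\le p\big(\lambda_\alpha^q-f_\alpha(\b x)^q\big)\le c_0\zeta M .
\]
As $wJ\ge\eta\zeta/8$, it follows that $U(\b x)-U^\star\le(8c_0/\eta+o(1))M$. Fix $\eta$, depending only on $r_0$, small enough for the estimates above and so that this $o(1)$ term is at most $\gamma/2$. With $c_0=\eta\gamma/16$, the cut defined by $\b x$ solves the task in (H2).
\end{proof}

The two ranges combine as follows.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that, for every fixed pair $1<p<\alpha\le\infty$, it is NP-hard to find a vector attaining the fraction $r^{-c/q}$ in \eqref{eq:problem}, on connected networks with rational weights and no self-loops. For each $\varepsilon\in(0,1)$ the same holds with $c=1-\varepsilon$ whenever $r\ge r_\varepsilon$.
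\end{theorem}
\begin{proof}
The second statement is Lemma~\ref{lem:large}. For the first, apply Lemma~\ref{lem:bounded} with $r_0=r_{1/2}$ and take $c=\min\{1/2,c_0\}$.
\end{proof}

\section{Examples}\label{sec:ex}
Complete bipartite networks show that the limiting constant in Theorem~\ref{thm:main} is exact, and that the rate at $p=\alpha$ has the right order.

\begin{proposition}\label{prop:sharp}
Let $1<p\le\alpha<\infty$.
\begin{enumerate}
\item[(i)] If $p<\alpha$, then for each $\Gamma$ in a dense subset of $[2,\infty)$ there is a network with a positive fixed point $\b x$ of $G_\alpha$ such that $\Gamma(\b x)=\Gamma$ and $f_\alpha(\b x)=\Gamma^{-\delta}\lambda_\alpha$. This includes $\Gamma=2$, with $\b x$ uniform.
\item[(ii)] If $p=\alpha$, then for each $k\ge1$ there is a network on which the uniform start gives
\[
\left(\frac{f_\alpha(\b x_k)}{\lambda_\alpha}\right)^p\le1-\frac1{(2+e^q)k}.
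\]
\end{enumerate}
\end{proposition}
\begin{proof}
Take an unweighted complete bipartite graph with sides of sizes $n_1\le n_2$, and put $b=n_2/n_1$. Let $\b x\in\mathcal S_p^+$ be proportional to $t$ on the first side and to $1$ on the second. The map $G_\alpha$ preserves this form and acts by $t\mapsto(bt^{\alpha-1})^{1/(p-1)}$. Comparison with the indicator vector of the first side gives
\begin{equation}\label{eq:bip}
\frac{f_\alpha(\b x)}{\lambda_\alpha}\le\frac{(1+t^\alpha)^{1/\alpha}}{(b+t^p)^{1/p}}.
\end{equation}

For $p<\alpha$, the value $t=b^{-1/(\alpha-p)}\le1$ is fixed, and $\Gamma(\b x)=1+t^{-\alpha}$. Since $t^p=bt^\alpha$ and $b^{-1/p}=t^{\alpha\delta}$, the right side of \eqref{eq:bip} equals $\Gamma(\b x)^{-\delta}$. Theorem~\ref{thm:main}(b) gives the reverse inequality. As $b\ge1$ is an arbitrary rational number, (i) follows.

For $p=\alpha$, take $b=1+1/k$. After $k$ steps from $t=1$ we have $t^p=b^{qk}\le e^q$. The $p$th power of the right side of \eqref{eq:bip} is $1-(b-1)/(b+t^p)$, which gives (ii).
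\end{proof}

Part (i) also shows that the starting vector matters when $p<\alpha$: no fixed positive fraction is attained from all positive starts.

\section{Discussion}\label{sec:disc}
The line $p=\alpha$ is a computational threshold for the relaxed core--periphery problem \eqref{eq:problem}. On and above it, the nonlinear spectral method reaches the optimal value to any prescribed relative accuracy in a number of steps that, from the uniform start, does not depend on the network. Everywhere below it, there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

Below the threshold, let the loss of a vector $\b x\in\mathcal S_p^+$ be $\log(\lambda_\alpha/f_\alpha(\b x))$. On networks without self-loops, Algorithm~1 achieves loss $q^{-1}\log r$ at linear cost, while loss $c\,q^{-1}\log r$ is NP-hard to achieve. The ratio of these bounds is an absolute constant, and it can be taken to tend to one as $r\to\infty$. From the uniform start, the worst-case limiting loss of the original iteration is exactly $q^{-1}(r-1)\log2$. So when $r$ is bounded, the original method is itself optimal up to a constant factor in the loss, unless $\mathrm P=\mathrm{NP}$.

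We have not determined the exact approximation threshold for a fixed pair $p<\alpha$, and the constant $c$ supplied by our proof is small. Also, our guarantees for $p<\alpha$ concern the value of the quality function. They do not say that the computed ranking is close to that of a maximizer, and Algorithm~1 leaves the discarded nodes tied at score zero.

\end{document}
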